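# Sharp Ultimate Bounds for Online Kernel-based Control of Slowly Time-Varying Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how tightly a slowly drifting nonlinear plant can be regulated if the loop must remain able to recover from a fixed set of states at any time. Liu, Li, Wang and Xie obtain a guarantee of this type for online kernel-based predictive control by assuming that the prediction error stays uniformly small. We drop that assumption and optimize over all causal controllers. The unknown part of the one-step dynamics lies in a ball of a reproducing kernel Hilbert space, preserves the equilibrium, and drifts at rate $\varepsilon$. The state is measured without noise. For smooth nondegenerate kernels and controllable linearizations, the answer depends on an integer $k$: the order of the Taylor expansion at the equilibrium that must be known in order to recover. If $2\le k<\infty$, the smallest ultimate bound is of exact order $\varepsilon^{1/(k-1)}$. If a small fixed failure probability is allowed, with $k$ defined accordingly and the drift independent of the controller's randomness, the order is $\varepsilon^{3/(2(k-1))}$. For the Gaussian kernel, $k$ is finite whenever every frozen plant can be recovered strictly inside the state constraints, and every $k\ge2$ occurs for scalar plants. For Matérn and Wendland kernels, we construct plant classes whose ultimate bound stays above a constant, however slow the drift.

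## I. Introduction

Data-driven predictive control computes inputs from recorded trajectories and has a well-developed stability theory for linear plants [2], [3]. Kernel regression carries the idea over to nonlinear plants [4], and closed-loop guarantees are available when the learned model is accurate on the whole operating region [1], [5].

Liu, Li, Wang and Xie [1] extend their data-driven kernel-based predictive control (DDKPC) scheme to slowly time-varying plants by refreshing its dictionary from closed-loop data. Their Theorem 3 gives Lyapunov inequalities on a fixed sublevel set, uniformly in time, with a residual that vanishes with the drift rate and the online prediction error. Their Assumption 10 postulates that this error remains bounded on the entire prediction domain, and the theorem needs the bound to be small. They name the relaxation of their perturbation assumption on online updates as a direction for future work.

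The assumption and the conclusion work against each other. A small residual confines the data to a small neighborhood of the equilibrium, while the plant keeps drifting everywhere. All current knowledge of the rest of the region must then be extrapolated from that neighborhood. This paper quantifies the conflict by finding the smallest ultimate bound that is compatible with a fixed region of attraction.

The contributions are as follows.

- **c1)** For smooth nondegenerate kernels, we prove a lower bound on the ultimate bound of every causal controller, including randomized controllers with unlimited memory (Theorem 1).
- **c2)** For controllable linearizations, we match it up to constants with a periodic probing scheme (Theorem 2). Under sure recovery, the only possible power laws are $\varepsilon,\varepsilon^{1/2},\varepsilon^{1/3},\dots$ (Theorem 3).
- **c3)** Among bounded, smooth nondegenerate kernels, we characterize those that always permit a power rate, and we evaluate the exponent on Gaussian examples (Propositions 1–3). On such an example, a bound that is a power of the uniform prediction error of a deterministic scheme cannot give any power rate (Proposition 4).

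The closest earlier work falls into three groups.

- *Compared with kernel-based control.* Bold et al. [5] prove exponential stability for time-invariant plants under proportional error bounds. Iten et al. [6] treat drifting dynamics episodically, using resets and sliding windows. The online result of [1] is conditional on uniform accuracy. Here the accuracy must be obtained from the regulated trajectory itself.
- *Compared with limits of adaptation.* Loss of excitation can cause bursting [7], and Tsakalis [8] derives worst-case lower bounds for a wide class of estimation algorithms. Other limits concern identification of slowly varying linear systems [9], the amount of uncertainty that feedback can handle [10], and information acquisition in stochastic systems [11]. To our knowledge, these works do not determine the trade-off between drift rate, ultimate bound and region of attraction.
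- *Compared with extrapolation and randomized estimation.* We borrow three ideas. Analytic functions can be extrapolated by truncated polynomials [12]. Kernels of finite smoothness cannot predict inside an unsampled ball [13]. Random test signals average out arbitrary bounded perturbations [14]. The change-of-measure technique in our lower bound is also standard.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. For a map $g$ and $s>0$, let $g^{(s)}(\omega):=g(s\omega)/s$. Positive constants $c,C$ may change from line to line. They may depend on the plant class and on $k$, but not on $\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Preliminaries and Problem Formulation

This section collects the facts on kernels that we need, states the problem, and gives a local steering lemma.

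### A. Kernels and jets

Let $K$ be a continuous positive semidefinite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $\mathcal H_0:=\{h\in\mathcal H:h(0)=0\}$. For vector-valued $q$, let $\|q\|_{\mathcal H}$ be the largest norm of a component. The uncertainty set is
$$\mathcal Q:=\{q\in\mathcal H_0^p:\|q\|_{\mathcal H}\le\Gamma\},\qquad\Gamma>0 .$$

**Assumption 1 (Smooth nondegenerate kernel).** The kernel $K$ is $C^\infty$, and there is $\phi\in\mathcal H_0^d$ with $\phi(\zeta)=\zeta+O(\|\zeta\|^2)$.

The Gaussian and polynomial kernels used in [1] satisfy this assumption. Under it, every $h\in\mathcal H$ is smooth, and [15, Cor. 4.36]
$$|\partial^\alpha h(\zeta)|\le\|h\|_{\mathcal H}\big(\partial_1^\alpha\partial_2^\alpha K(\zeta,\zeta)\big)^{1/2}.$$
Hence derivatives of each order are bounded on compact sets, uniformly over $\mathcal Q$. Every sequence in $\mathcal Q$ has a subsequence that converges weakly in $\mathcal Q$. Along it, all derivatives at the origin converge, and by equicontinuity the values converge uniformly on compact sets.

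Let $\Pi_k$ be the space of $\mathbb R^p$-valued polynomials of degree at most $k$ that vanish at the origin. Its norm $|P|$ is the largest absolute coefficient. The *$k$-jet* $J_kq\in\Pi_k$ is the Taylor polynomial of $q$ at the origin. For $s\le1$,
$$|P|\le s^{1-k}|P^{(s)}|. \tag{1}$$
Put $N:=\binom{d+k}{k}-1$. Fix nodes $\omega_1,\dots,\omega_N\in\mathbb B_1$ at which interpolation in $\Pi_k$ is uniquely solvable, and let $\mathcal I[v]\in\Pi_k$ interpolate the values $v=(v_1,\dots,v_N)$.

**Lemma 1.** *Let Assumption 1 hold, and fix $k\ge1$ and $R\ge1$. Let $h\in2\mathcal Q$ and $s\in(0,1]$.*

*i) If $\|v_j-h^{(s)}(\omega_j)\|\le a$ for all $j$, then*
$$|\mathcal I[v]-(J_kh)^{(s)}|+\|\mathcal I[v]-h^{(s)}\|_{C^1(\mathbb B_R)}\le C(a+s^k).$$

*ii) If $0<a\le1$ and $\|h(\zeta)\|\le a\|\zeta\|$ for $\|\zeta\|\le a^{1/k}$, then $|J_kh|\le Ca^{1/k}$.*

*Proof.* Taylor's theorem gives $\|h^{(s)}-(J_kh)^{(s)}\|_{C^1(\mathbb B_R)}\le Cs^k$. The polynomial $\mathcal I[v]-(J_kh)^{(s)}$ therefore has norm at most $a+Cs^k$ at each node. All norms on $\Pi_k$ are equivalent, which proves i). For ii), take $v=0$ and $s=a^{1/k}$ in i), and apply (1). ∎

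### B. Problem formulation

Consider the plant
$$x_{t+1}=F_{q_t}(z_t):=f^0(z_t)+Eq_t(\zeta_t),\qquad z_t=\mathrm{col}(x_t,u_t),\quad\zeta_t=Dz_t, \tag{2}$$
with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathcal U\subset\mathbb R^m$. The map $f^0$ is known and $C^2$, with $f^0(0)=0$. The known matrix $E$ has full column rank, and the known matrix $D$ selects $d$ coordinates of $z$.

The input set $\mathcal U$ and the safe set $\mathcal S\subset\mathbb R^n$ are compact neighborhoods of the origin. Let $\Omega:=D(\mathcal S\times\mathcal U)$. An unknown sequence $(q_t)$ in $\mathcal Q$ is *$\varepsilon$-drifting* if
$$\|q_{t+1}(\zeta)-q_t(\zeta)\|\le\varepsilon\|\zeta\|\qquad\text{for all }\zeta\in\Omega,\ t\ge0. \tag{3}$$

*Remark 1.* Let $x=\zeta$ be a window of past inputs and outputs, and let $E$ insert the new output. Then (2) has the input-output form of [1, Assumption 8], and (3) is the one-step output inequality of [1, Assumption 9]. We do not impose the multi-step inequalities of that assumption. Their right-hand sides vanish at the origin, so they forbid any drift of the response from rest over the horizon. Our RKHS hypothesis likewise concerns only the one-step map.

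Fix a compact set $\mathcal X\subset\mathcal S\setminus\{0\}$ and a radius $0<\rho<\mathrm{dist}(0,\mathcal X)$. A trajectory *recovers within $T$ steps* if it reaches $\mathbb B_\rho$ in at most $T$ steps without leaving $\mathcal S$.

A *controller* is any measurable causal map from the observed states and a random seed to inputs in $\mathcal U$. It may know the plant class, $\varepsilon$ and $q_0$. The sequence $(q_t)$ does not depend on the seed.

**Definition 1.** A number $r>0$ is *$(\varepsilon,\beta)$-achievable* if there are a controller and $T\in\mathbb N$ such that the following hold for $x_0=0$ and every $\varepsilon$-drifting sequence.

i) Almost surely, $\limsup_{t\to\infty}\|z_t\|\le r$.

ii) Fix any $\tau\ge0$ and $x^\star\in\mathcal X$, and displace the state at time $\tau$ to $x^\star$. With probability at least $1-\beta$, the trajectory recovers within $T$ steps, stays in $\mathcal S$ afterwards, and satisfies $\limsup_t\|z_t\|\le r$.

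The infimum of the achievable $r$ is denoted by $r^*(\varepsilon,\beta)$.

Condition ii) says that $\mathcal X$ remains in the region of attraction at all times. This is the kind of guarantee that time-uniform Lyapunov inequalities such as those of [1, Theorem 3] provide. We will express $r^*$ through a finite-horizon question that involves neither $\varepsilon$ nor $r$.

**Definition 2.** We say that *$k$-jets suffice at level $\beta$* if there are $\mu>0$, $T\in\mathbb N$ and, for each model $\hat q\in\mathcal Q$, a causal and possibly randomized policy with the following property. For every $x_0\in\mathcal X$ and every $\mu$-drifting sequence with $|J_k(q_0-\hat q)|\le\mu$, the policy recovers within $T$ steps with probability at least $1-\beta$. The policy does not know $q_0$.

Let $k_0$ be the least $k\ge1$ for which $k$-jets suffice at level $0$. Let $k_+$ be the least $k\ge1$ for which they suffice at every positive level. Either order is $\infty$ if no such $k$ exists. Sufficiency is preserved when $k$ or $\beta$ increases, so $k_+\le k_0$.

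### C. Local steering

The next assumption is used only for upper bounds.

**Assumption 2.** For every $q\in\mathcal Q$, the Jacobian $L_q=[A_q\ \ B_q]$ of $F_q$ at the origin defines a controllable pair.

By Section II-A, the set $\{L_q:q\in\mathcal Q\}$ is compact. Put $R_0:=2+2\max_q\|L_q\|$.

**Lemma 2.** *Under Assumptions 1 and 2, there are $R\ge R_0+2$ and $\theta_0,\theta_1,\rho_0>0$, with $\mathbb B_{R\rho_0}\subset\mathcal S\times\mathcal U$, such that the following hold.*

*i) Let $G$ be continuous and within $\theta_0$ of some linear map $L_q$ on $\mathbb B_R$. Then the system $x^+=G(z)$ can be steered in $n$ steps from any $x\in\mathbb B_{R_0}$ to any $x'\in\mathbb B_1$, with all $z_i\in\mathbb B_{R-1}$.*

*ii) Let $0<\|x_t\|\le\rho_0$, and let $\hat L$ be within $\theta_1$ of $L_{q_t},\dots,L_{q_{t+n-1}}$. Then $n$ inputs computed from $\hat L$ and $x_t$ give $\|x_{t+n}\|\le\|x_t\|/2$ in (2), with $\|z_{t+i}\|\le R\|x_t\|$ for $0\le i<n$.*

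*Proof.* By compactness, the controllability matrices have uniformly bounded right inverses. For a suitable $R$, the minimum-norm inputs that steer $x^+=L_qz$ from $x$ to any $v\in\mathbb B_2$ therefore keep $z_i$ in $\mathbb B_{R-2}$. Apply these inputs to $G$. The deviation $e_i$ between the two trajectories obeys $\|e_{i+1}\|\le R_0\|e_i\|+\theta_0$, so it stays below $1$ for small $\theta_0$. The endpoint is $v+e_n(v)$, where $e_n$ is continuous. Brouwer's theorem gives a fixed point of $v\mapsto x'-e_n(v)$ in $\mathbb B_2$, which proves i).

For ii), let $s=\|x_t\|$ and $R\theta_1\le\theta_0$. Use i) to steer $G=\hat L$ from $x_t/s$ to $0$, and multiply the inputs by $s$. On $\mathbb B_R$, the scaled plants $F^{(s)}_{q_{t+i}}$ differ from $\hat L$ by at most $C(\theta_1+\rho_0)$. For small $\theta_1$ and $\rho_0$, the scaled trajectory thus stays within $1/2$ of the plan. ∎

## III. A Lower Bound for All Controllers

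We show that a controller which stays too close to the equilibrium has, in effect, only the $k$-jet of the plant to rely on. Changes in the higher-order terms can be concealed by small fluctuations of the linear term.

**Theorem 1.** *Let Assumption 1 hold and let $k\ge1$. There are $c,C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $r$ is $(\varepsilon,\beta)$-achievable and $r^k\le c\varepsilon$, then $k$-jets suffice at level*
$$2\sqrt\beta\,\exp\!\big(Cr^{2k}/\varepsilon^3\big).$$

*Proof.* We first build a recovery policy that gives the controller a simulated past. We then construct an admissible past that leads to the true plant, and compare the two.

*Step I.* Choose $c_1$ such that $\|h(\zeta)\|\le c_1\|h\|_{\mathcal H}\|\zeta\|$ on $\Omega$ for all $h\in\mathcal H_0^p$. Put
$$M:=\lceil4c_1\Gamma/\varepsilon\rceil,\qquad\lambda:=1-\frac1M,\qquad b:=\frac{\Gamma}{2M\big(\sum_i\|\phi_i\|_{\mathcal H}^2\big)^{1/2}}.$$
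Increments of RKHS norm at most $4\Gamma/M$ then satisfy (3). Moreover, $b\asymp\varepsilon$, and $\|bW\phi\|_{\mathcal H}\le\Gamma/M$ for every $W\in\mathbb R^{p\times d}$ with $\|W\|_F\le2$.

Let $\psi(W)$ be the multiple of $\max\{0,1-\|W\|_F\}$ for which $\pi_0:=\psi^2$ is a probability density. Given $\hat q\in\mathcal Q$, *Experiment 0* runs the controller on
$$q_t=\lambda\hat q+bW_t\phi, \tag{4}$$
where $W_0=0$ and $W_1,W_2,\dots$ have density $\pi_0$ and are independent of each other and of the seed. Every realization lies in $\mathcal Q$ and is $\varepsilon$-drifting. By Definition 1 i) and Fubini's theorem, there is $t_0\ge1$ such that, with $\tau:=t_0+M$, the event
$$\mathcal G:=\{\|\zeta_t\|\le2r\text{ for }t_0\le t<\tau\}$$
has probability at least $1/2$.

Call $(\text{seed},x_0,\dots,x_{\tau-1})$ the *record*. The policy for $\hat q$ draws a record from Experiment 0, conditioned on $\mathcal G$. It then runs the controller onward from this record, presenting the real initial state as the state at time $\tau$.

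*Step II.* Put $\mu:=r^k$, which is at most $\varepsilon$ if $c\le1$. Fix an initial state $x^\star\in\mathcal X$ and a $\mu$-drifting sequence $(\bar q_i)_{i\ge0}$ such that $h:=\bar q_0-\hat q$ satisfies $|J_kh|\le\mu$. Let $\mathcal F$ be the set of records from which the controller fails to recover this plant within its recovery time $T$. We must bound the probability of $\mathcal F$ given $\mathcal G$ in Experiment 0.

For small $\varepsilon_0$ and $\|\zeta\|\le2r$, Taylor's theorem gives $\|\phi(\zeta)\|\ge\|\zeta\|/2$ and $\|h(\zeta)\|\le Cr^k\|\zeta\|$. Hence there is a constant $C_1$, independent of $h$, such that
$$\frac{\|h(\zeta)\|}{b\|\phi(\zeta)\|}\le\delta:=\frac{C_1r^k}{\varepsilon}\qquad\text{for }0<\|\zeta\|\le2r. \tag{5}$$
Choose $c$ so small that $\delta\le1/2$. Let $\pi_1:=(1-\delta^2)\pi_0+\delta^2\upsilon$, where $\upsilon$ is the uniform density on $\{\|W\|_F\le2\}$.

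*Experiment 1* agrees with Experiment 0 before time $t_0$. Afterwards it uses
$$q_t=\begin{cases}\lambda\big(\hat q+\tfrac{t-t_0}{M}h\big)+bW_t\phi,&t_0\le t<\tau,\\[2pt] \bar q_{t-\tau},&t\ge\tau,\end{cases}$$
with independent $W_t$ of density $\pi_1$. The state is displaced to $x^\star$ at time $\tau$.

By convexity, $q_t\in\mathcal Q$. Each increment up to time $\tau$ has RKHS norm at most $4\Gamma/M$. This includes the last one, which equals $\bar q_0/M+\lambda h/M-bW_{\tau-1}\phi$. Every realization is therefore $\varepsilon$-drifting, and $q_0=\lambda\hat q$ in both experiments. By Definition 1 ii), the record of Experiment 1 lies in $\mathcal F$ with probability at most $\beta$.

*Step III.* In Experiment 1, define
$$V_t:=\lambda\,\frac{t-t_0}{M}\,\frac{h(\zeta_t)\phi(\zeta_t)^\top}{b\|\phi(\zeta_t)\|^2}$$
if $t_0\le t<\tau$ and $0<\|\zeta_t\|\le2r$, and $V_t:=0$ otherwise. Put $W_t':=W_t+V_t$. By (5), $\|V_t\|_F\le\delta$. By recursion, $V_t$ is a function of the seed and $W'_1,\dots,W'_{t-1}$. Whenever $t_0\le t<\tau$ and $\|\zeta_t\|\le2r$, we have
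$$q_t(\zeta_t)=\lambda\hat q(\zeta_t)+bW_t'\phi(\zeta_t). \tag{6}$$

Let $\mathbb P_0$ be the law of $(\text{seed},W_1,\dots,W_{\tau-1})$ in Experiment 0, and regard $\mathcal F$ and $\mathcal G$ as sets of such tuples. Let $\mathbb P_1$ be the law of $(\text{seed},W'_1,\dots,W'_{\tau-1})$ in Experiment 1. If the latter tuple lies in $\mathcal G$, then (4), (6) and induction on $t$ show that Experiment 1 produces the same record as Experiment 0 would produce from this tuple. Consequently,
$$\mathbb P_1(\mathcal F\cap\mathcal G)\le\beta. \tag{7}$$

For $\|V\|_F\le\delta$, write $\pi_V:=\pi_1(\cdot-V)$ and $\psi_V:=\psi(\cdot-V)$. The support of $\pi_V$ is a ball of radius $2$ that contains the support of $\pi_0$. Since $\psi$ is bounded and Lipschitz, on this ball
$$\pi_V\ge C^{-1}(\psi_V^2+\delta^2),\qquad|\pi_0-\pi_V|\le C\delta(\psi_V+\delta).$$
It follows that
$$\int\frac{\pi_0^2}{\pi_V}=1+\int\frac{(\pi_0-\pi_V)^2}{\pi_V}\le1+C\delta^2.$$
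The likelihood ratio is $Z=d\mathbb P_0/d\mathbb P_1=\prod_{t=t_0}^{\tau-1}\pi_0(W'_t)/\pi_{V_t}(W'_t)$. Successive conditioning gives $\mathbb E_1Z^2\le(1+C\delta^2)^M$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb P_0(\mathcal F\mid\mathcal G)\le2\,\mathbb E_1[Z\mathbf 1_{\mathcal F\cap\mathcal G}]\le2\sqrt\beta\,e^{CM\delta^2}.$$
Finally, $M\delta^2\le Cr^{2k}/\varepsilon^3$. The policy depends on neither $(\bar q_i)$ nor $x^\star$, and $\mu$ and $T$ do not depend on $\hat q$. This proves the claim. ∎

## IV. A Matching Probing Scheme

We now give a controller that attains the lower bound, and then identify the optimal exponent.

### A. The scheme

The controller repeatedly visits the nodes $s\omega_j$, where $s$ is a small amplitude. It keeps two polynomials in scaled coordinates. The first, $P$, is rebuilt every $T_0:=(n+1)N$ steps and is used for local prediction through
$$G_P(z):=f^0(sz)/s+EP(Dz).$$
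The second, $\bar P$, is a long average that estimates the jet.

**Algorithm 1 (Probing with jet averaging).**

*Input:* order $k$, amplitude $s$, block length $M$, and a finite set $\hat{\mathcal Q}\subset\mathcal Q$ with the policies of Definition 2.

1. Set $P=\bar P=\mathcal I[(q_0^{(s)}(\omega_j))_j]$.
2. Start a *round* by drawing a uniformly random cyclic shift of $(1,\dots,N)$. For each $j$ in that order:
   - Find $n$ inputs that steer $G_P$, within $\mathbb B_{R-1}$, from the current $x/s$ to the state part of $D^\top\omega_j$. Append the input part of $D^\top\omega_j$. Apply these $n+1$ inputs, multiplied by $s$.
   - Let $t_j$ be the time of the last of these inputs. Read $q_{t_j}(\zeta_{t_j})$ from the next state, and store
   $$v_j:=q_{t_j}(\zeta_{t_j})/s+P(\omega_j)-P(\zeta_{t_j}/s).$$
3. Set $P=\mathcal I[v]$. After every $M$th round, set $\bar P$ to the mean of the last $M$ values of $P$. Go to 2.
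4. If $\|x_t\|>\rho$ is observed during a round, abandon the round. Choose the $\hat q\in\hat{\mathcal Q}$ whose jet is closest to $\bar P^{(1/s)}$, and run its policy until $\|x\|\le\rho$. Then apply Lemma 2 ii), with the Jacobian of $G_P$ at the origin, until $\|x\|\le s$. Go to 2.

Ties are broken lexicographically, and the input is zero if a steering problem is infeasible. With a running sum for $\bar P$, the number of stored coefficients does not depend on $\varepsilon$.

### B. Closed-loop guarantees

Define
$$\sigma(\varepsilon,\beta):=\varepsilon\min\Big\{1,\sqrt{\varepsilon\log(1/\beta)}\Big\},\qquad\sigma(\varepsilon,0):=\varepsilon.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\rho\le\rho_0$, and suppose that $k$-jets suffice at level $\beta_1$.*

*i) If $k\ge2$, there are $C,\varepsilon_0>0$ such that $C\sigma(\varepsilon,\beta_2)^{1/(k-1)}$ is $(\varepsilon,\beta_1+\beta_2)$-achievable for all $\varepsilon\le\varepsilon_0$ and all $\beta_2\in[0,1/e]$.*

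*ii) If $k=1$, then for each $\kappa\ge1$, the number $R\varepsilon^\kappa$ is $(\varepsilon,\beta_1)$-achievable for all small $\varepsilon$.*

*Proof.* We show in turn that probing is well defined, that the averaged jet is accurate, and that probing resumes after a displacement.

Take $\mu$ and $T$ from Definition 2. Choose $\hat{\mathcal Q}$ so that its jets form a $\mu/4$-net of $J_k\mathcal Q$. By Lemma 1 ii), fix $a>0$ such that, for $h\in2\mathcal Q$,
$$\|h(\zeta)\|\le a\|\zeta\|\text{ on }\Omega\quad\Longrightarrow\quad|J_kh|\le\mu/8. \tag{8}$$
Let $M:=\lfloor a/(2T_0\varepsilon)\rfloor$. For $k\ge2$, put $\sigma:=\sigma(\varepsilon,\beta_2)$ and $s:=(\Lambda\sigma)^{1/(k-1)}$, where $\Lambda\ge1$ is fixed in Step II. For $k=1$, put $\beta_2:=0$, $\sigma:=\varepsilon$ and $s:=\varepsilon^\kappa$. For small $\varepsilon$, uniformly in $\beta_2$,
$$\varepsilon^{3/2}\le\sigma\le\varepsilon,\qquad s^k\le\sigma,\qquad Rs<\rho. \tag{9}$$
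The constants in Steps I and II do not depend on $\Lambda$ or $\beta_2$.

*Step I.* Let $\theta:=\varepsilon^{3/4}$. Suppose that a round starts with $\|x\|\le R_0s$ and that, throughout the round,
$$\|P-q_t^{(s)}\|_{C^1(\mathbb B_R)}\le\theta. \tag{10}$$
Then $G_P$ is within $C(\theta+s)\le\theta_0$ of $L_{q_t}$ on $\mathbb B_R$, so the first steering problem is feasible by Lemma 2 i). The scaled plants are uniformly Lipschitz on $\mathbb B_R$ and within $C\theta$ of $G_P$. The scaled trajectory therefore stays within $C\theta\le1$ of the plan. In particular, $\|z_t\|\le Rs$ and $\|z_{t_j}/s-D^\top\omega_j\|\le C\theta$. The next state has norm at most $(2\max_q\|L_q\|+Cs)s\le R_0s$, so the same argument applies to every node.

By the definition of $v_j$ and the gradient bound in (10),
$$\|v_j-q_{t_j}^{(s)}(\omega_j)\|=\big\|(q_{t_j}^{(s)}-P)(\zeta_{t_j}/s)-(q_{t_j}^{(s)}-P)(\omega_j)\big\|\le C\theta^2\le C\sigma. \tag{11}$$
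Also, (3) gives
$$\|q_t^{(s)}(\omega_j)-q_{t'}^{(s)}(\omega_j)\|\le\varepsilon|t-t'|. \tag{12}$$
By Lemma 1 i), the new model thus satisfies
$$\|\mathcal I[v]-q_t^{(s)}\|_{C^1(\mathbb B_R)}\le C\varepsilon^{7/8}\le\theta\qquad\text{whenever }\max_j|t-t_j|\le\varepsilon^{-1/8}. \tag{13}$$
The initial model satisfies (13) with all $t_j=0$. Since $2T_0\le\varepsilon^{-1/8}$ for small $\varepsilon$, induction proves (10) in every round before a displacement. Hence $\|z_t\|\le Rs$ throughout the undisturbed run. Line 4 is triggered exactly when the state is displaced.

*Step II.* Fix the sequence $(q_t)$ and the displacement time $\tau$. Suppose first that a block of $M$ rounds has been completed, and consider the latest such block. Its set of $MN$ measurement times is deterministic. Let $\bar q\in\mathcal Q$ be the mean of $q_t$ over these times.

For the $i$th round of the block, let $P_i^\circ:=\mathcal I[(q_{t_j}^{(s)}(\omega_j))_j]$. This polynomial depends only on the shift drawn in that round, so $P_1^\circ,\dots,P_M^\circ$ are independent. Each node is equally likely to be measured at each of the $N$ measurement times of its round. Therefore
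$$\mathbb E\Big[\frac1M\sum_iP_i^\circ\Big]=\mathcal I[(\bar q^{(s)}(\omega_j))_j],$$
and by Lemma 1 i) this is within $Cs^k$ of $(J_k\bar q)^{(s)}$.

By (12), $|P_i^\circ-\mathbb EP_i^\circ|\le C\varepsilon$ surely. Apply Hoeffding's inequality to each of the $pN$ coefficients. With probability at least $1-\beta_2$, the mean of the $P_i^\circ$ differs from its expectation by at most
$$C\varepsilon\min\Big\{1,\sqrt{\log(1/\beta_2)/M}\Big\}\le C\sigma.$$
By (11), $\bar P$ is within $C\sigma$ of that mean. On this event, (1) and (9) give
$$|\bar P^{(1/s)}-J_k\bar q|\le C\sigma s^{1-k}. \tag{14}$$
If no block has been completed, (14) holds surely with $\bar q=q_0$.

For $k\ge2$, the right-hand side of (14) equals $C/\Lambda$, and we fix $\Lambda$ so that it is at most $\mu/8$. For $k=1$, it equals $C\varepsilon$ and is at most $\mu/8$ for small $\varepsilon$.

All times that enter $\bar q$ are within $2MT_0\le a/\varepsilon$ of $\tau$. By (3) and (8), $|J_k(\bar q-q_\tau)|\le\mu/8$. Hence $\bar P^{(1/s)}$ is within $\mu/4$ of $J_kq_\tau$, and the model selected in line 4 satisfies $|J_k(\hat q-q_\tau)|\le3\mu/4$.

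*Step III.* For $\varepsilon\le\mu$, Definition 2 applies on the event of Step II. The selected policy, run with fresh randomness, recovers within $T$ steps with conditional probability at least $1-\beta_1$.

Since $\log(1/s)=O(\log(1/\varepsilon))$, halving the state from $\rho$ down to $s$ takes $O(\log(1/\varepsilon))$ steps. For small $\varepsilon$,
$$3T_0+T+O(\log(1/\varepsilon))\le\varepsilon^{-1/8}.$$
By (13), the last model $P$ therefore satisfies (10) during the return and during the first new round. In particular, the Jacobian of $G_P$ has error at most $C\theta\le\theta_1$, so Lemma 2 ii) applies and keeps the state in $\mathcal S$. The induction of Step I then resumes. Thus $r=Rs$ is achievable. ∎

### C. The optimal exponent

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\rho\le\rho_0$. The following statements hold as $\varepsilon\to0$.*

*i) If $2\le k_0<\infty$, then*
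$$r^*(\varepsilon,0)\asymp\varepsilon^{1/(k_0-1)}.$$
*For every $\kappa>0$, the ratio $r^*(\varepsilon,0)/\varepsilon^\kappa$ tends to $0$ if $k_0=1$, and to $\infty$ if $k_0=\infty$.*

*ii) If $2\le k_+<\infty$, there is $\beta_0>0$ such that, for each fixed $\beta\in(0,\beta_0]$,*
$$r^*(\varepsilon,\beta)\asymp\varepsilon^{3/(2(k_+-1))}.$$

*iii) If, in addition, $k_0=k_+$, then $r^*(\varepsilon,\beta)\asymp\sigma(\varepsilon,\beta)^{1/(k_0-1)}$ uniformly over $\beta\in[0,\beta_0]$.*

*Proof.* The upper bounds follow from Theorem 2, with $(\beta_1,\beta_2)$ equal to $(0,0)$, $(\beta/2,\beta/2)$ and $(0,\beta)$, respectively.

For $1\le k<k_0$, Theorem 1 with $\beta=0$ shows that every achievable $r$ satisfies $r^k>c\varepsilon$. This completes i).

Now let $k=k_+-1$, and choose a level $\beta'\in(0,1)$ at which $k$-jets do not suffice. Put $\beta_0:=(\beta'/2)^4$ and let $\beta\le\beta_0$. By Theorem 1, an achievable $r$ satisfies either $r^k>c\varepsilon$ or
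$$2\sqrt\beta\exp(Cr^{2k}/\varepsilon^3)>\beta'\ge2\beta^{1/4}.$$
In the second case, $\beta>0$ and $r^{2k}\ge c\varepsilon^3\log(1/\beta)$. In both cases $r^k\ge c\,\sigma(\varepsilon,\beta)$, which completes ii) and iii). ∎

*Remark 2.* The exponents have a simple interpretation. At amplitude $s$, the $k$th Taylor term has size $s^{k-1}$ relative to the state, and it competes with fluctuations of size $\varepsilon$ in the linear term. Random probing averages these fluctuations over the roughly $1/\varepsilon$ steps for which the data remain relevant. This reduces them to $\varepsilon^{3/2}$.

## V. Discussions

Theorem 3 leaves the question of when the orders are finite. Call $h$ *flat* if $h$ and all its derivatives vanish at the origin.

**Assumption 3.** For every $q\in\mathcal Q$ and $x\in\mathcal X$, some finite input sequence in $\mathcal U$ steers the frozen plant $F_q$ from $x$ into the interior of $\mathbb B_\rho$, with all states after $x$ in the interior of $\mathcal S$.

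**Proposition 1.** *If Assumptions 1 and 3 hold and $\mathcal H$ contains no nonzero flat function, then $k_0<\infty$.*

*Proof.* Write $\|\cdot\|_\Omega$ for the supremum over $\Omega$. By continuity, each pair $(q,x)$ has a margin $\eta>0$ with the following property. Its input sequence recovers from every state of $\mathcal X$ within $\eta$ of $x$, provided that $\|q_t-q\|_\Omega<3\eta$ while the inputs are applied.

By compactness, finitely many of the corresponding open $\eta$-neighborhoods cover $\mathcal Q\times\mathcal X$. Let $\eta_0$ be their smallest margin and $T$ their largest input length. The policy applies the inputs of a neighborhood that contains $(\hat q,x_0)$. It recovers whenever $\|q_t-\hat q\|_\Omega\le2\eta_0$ for $t<T$.

There is a $k$ such that $h\in2\mathcal Q$ and $|J_kh|\le1/k$ imply $\|h\|_\Omega\le\eta_0$. Otherwise, a weak subsequential limit of counterexamples would be flat and satisfy $\|h\|_\Omega\ge\eta_0$. Definition 2 now holds at level $0$ for any $0<\mu\le1/k$ with $\mu T\max_{\zeta\in\Omega}\|\zeta\|\le\eta_0$. ∎

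Functions in a Gaussian or polynomial RKHS are real analytic, so none of them is flat except zero. For both kernels used in [1], Assumptions 2 and 3 with $\rho\le\rho_0$ therefore give an ultimate bound that is at most a power of the drift rate. No hypothesis on the online prediction error is needed. The next section shows that the condition on flat functions is necessary, and that no single power works for all Gaussian classes.

## VI. Examples

### A. A fully actuated unstable plant

Let $K(\zeta,\zeta)\le1$, let $p=1$, and let $\mathbf e$ be the first unit vector of $\mathbb R^d$. Consider
$$x_{t+1}=\alpha x_t+u_t+\mathbf e\,q_t(x_t),\qquad\alpha:=3+4\Gamma, \tag{15}$$
with $x_t,u_t\in\mathbb R^d$, $\rho<1/2$, and
$$\mathcal U=\mathbb B_{\alpha+\Gamma},\qquad\mathcal S=\mathbb B_{3/2},\qquad\mathcal X=\{1/2\le\|x\|\le1\}.$$
For a known frozen plant, the input $u=-\alpha x-\mathbf e\,q(x)$ is admissible on $\mathbb B_1$ and reaches the origin in one step. Hence Assumption 3 holds. Assumption 2 holds for smooth kernels because $B_q=I$.

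Leaving the safe set is irreversible. Every admissible input gives
$$\|x_{t+1}\|-\tfrac32\ge\alpha\big(\|x_t\|-\tfrac32\big),$$
so a trajectory that leaves $\mathcal S$ diverges exponentially.

Under Assumption 1, define
$$\mathcal N_k:=\{h\in\mathcal H_0:J_kh=0\},\qquad w_k(x):=\max\{|h(x)|:h\in\mathcal N_k,\ \|h\|_{\mathcal H}\le1\}.$$

**Lemma 3.** *Consider (15) under Assumption 1.*

*i) If $\Gamma w_k(x^\star)>3/2$ for some $x^\star\in\mathcal X$, then $k$-jets do not suffice at any level below $1/2$.*

*ii) If $\Gamma w_k(x)\le\nu\|x\|$ on $\mathbb B_1$ for some $\nu<1$, then $k$-jets suffice at level $0$.*

*Proof.* For i), let $h$ attain $w_k(x^\star)$. Take $\hat q=0$ and the constant plants $\pm\Gamma h$, started at $x^\star$. For each seed, the first input is the same for both plants. The two successor states are more than $3$ apart, so one of them is outside $\mathcal S$. The two failure probabilities thus sum to at least $1$.

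For ii), let $q^\parallel$ be the projection of $q$ onto the orthogonal complement of $\mathcal N_k$ in $\mathcal H_0$. This complement is finite-dimensional and $J_k$ is injective on it. Hence $\|(q_0-\hat q)^\parallel\|_{\mathcal H}\le C\mu$. The feedback $u=-\alpha x-\mathbf e\,\hat q^\parallel(x)$ is admissible on $\mathbb B_1$. From
$$q_t-\hat q^\parallel=(q_t-q_0)+(q_0-q_0^\parallel)+(q_0-\hat q)^\parallel$$
we obtain $\|x_{t+1}\|\le(t\mu+\nu+C\mu)\|x_t\|$ on $\mathbb B_1$. Choose $T$ with $((1+\nu)/2)^T\le\rho$, and then $\mu$ with $(T+C)\mu\le(1-\nu)/2$. ∎

### B. Kernels that permit no power rate

**Proposition 2.** *Consider (15).*

*i) Suppose that Assumption 1 holds and that $\mathcal H$ contains a flat function which is nonzero somewhere on $\mathcal X$. Then $k_0=k_+=\infty$ for all large $\Gamma$.*

*ii) Suppose that $\mathcal H$ contains all smooth compactly supported functions. For every $r_0\in(0,1)$, there is a $\Gamma$ such that $r^*(\varepsilon,\beta)\ge r_0$ for all $\varepsilon>0$ and all $\beta<1/2$.*

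*Proof.* A flat function belongs to every $\mathcal N_k$, so i) follows from Lemma 3 i).

For ii), choose a smooth compactly supported $h$ that vanishes on $\mathbb B_{r_0}$ and has $h(\mathbf e)=2$. Put $\Gamma:=\|h\|_{\mathcal H}$. Suppose that some $r<r_0$ is achievable. On the plant $q_t\equiv0$, there is then a $t_0$ such that the event $\{\|x_t\|\le r_0\text{ for all }t\ge t_0\}$ has probability greater than $2\beta$. Let
$$\vartheta_t:=\min\big\{1,\max\{0,t-t_0\}/M\big\}. \tag{16}$$
The sequences $\pm\vartheta_th$ are $\varepsilon$-drifting for large $M$. On the event above, both produce the same run as $q_t\equiv0$. Displace the state to $\mathbf e$ at time $t_0+M$. On that event, the two successor states are $4$ apart, so one of them leaves $\mathcal S$. The two failure probabilities sum to more than $2\beta$, a contradiction. ∎

Part ii) applies to Matérn and Wendland kernels, whose RKHSs are Sobolev spaces [16, Ch. 10]. Its proof bounds the state alone: with positive probability, the controller must return to near the edge of the region forever, even on a plant that does not drift.

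Any nonzero flat function meets the condition in i) after a change of the unit of length. Together with Proposition 1 and Theorem 3, this gives a characterization. A bounded kernel satisfying Assumption 1 permits a power rate under sure recovery on every class satisfying Assumptions 2 and 3, with $\rho\le\rho_0$, if and only if its RKHS contains no nonzero flat function.

### C. The Gaussian kernel

Let $d=1$ and $K(x,x')=\exp(-(x-x')^2/(2\ell^2))$.

**Proposition 3.** *Consider (15) with this kernel.*

*i) For $\ell=1$ and any integer $k\ge2$, the choice $\Gamma=0.9/w_k(1)$ gives $k_0=k_+=k$.*

*ii) For $\Gamma=3$ and any $\ell>0$,*
$$\ell^{-2}-\ell^{-1}<k_+\le k_0\le\lceil\ell^{-2}+3\ell^{-1}\rceil.$$

*Proof.* The functions $e_j(x):=(x/\ell)^je^{-x^2/(2\ell^2)}/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$ [15, Thm. 4.42]. The space $\mathcal N_k$ is the closed span of those with $j>k$. Hence
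$$w_k(x)^2=\Pr\big[\mathrm{Poi}(x^2/\ell^2)>k\big],$$
where $\mathrm{Poi}(v)$ is a Poisson variable with mean $v$. The map $v\mapsto\Pr[\mathrm{Poi}(v)>k]$ vanishes at $0$. Its derivative is $e^{-v}v^k/k!$, so it is convex on $[0,k]$. For $k\ge\ell^{-2}$, it follows that $w_k(x)\le w_k(1)|x|$ on $[-1,1]$.

In i), Lemma 3 ii) therefore gives $k_0\le k$. Since $\sum_{j>k}1/j!\le1/(k\cdot k!)$, we have $w_{k-1}(1)^2\ge(k+1)w_k(1)^2$. Thus $\Gamma w_{k-1}(1)\ge0.9\sqrt3>3/2$, and Lemma 3 i) gives $k_+\ge k$.

In ii), Cantelli's inequality gives $w_k(1)^2\ge1/2$ for $k\le\ell^{-2}-\ell^{-1}$, and $w_k(1)^2\le1/10$ for $k\ge\ell^{-2}+3\ell^{-1}$. Since $3/\sqrt2>3/2$ and $3/\sqrt{10}<1$, Lemma 3 applies. ∎

Every exponent in Theorem 3 therefore occurs. In ii), the optimal exponent $1/(k_0-1)$ under sure recovery equals $(1+o(1))\ell^2$ as $\ell\to0$. It decays quadratically with the radius of the region, measured in kernel length scales.

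### D. The cost of a uniform error bound

The analysis in [1] bounds the state through a uniform prediction error. We show that this route loses more than any power of $\varepsilon$ when the drift is described by (3).

**Proposition 4.** *Consider (15) with $d=1$ and the Gaussian kernel with $\ell=1$. Suppose that, for every $\varepsilon$-drifting sequence, a deterministic scheme achieves $\limsup_t|x_t|\le r$, where $0<r\le1/4$. Suppose also that, at infinitely many prescribed times $t$, it produces an estimate of $q_t$ with error at most $\bar d$ on $[-1,1]$. Then*
$$\bar d\ge\frac{\Gamma}{7\sqrt{(k+1)!}}\qquad\text{for every }k\ge1\text{ with }2\Gamma(2r)^k\le\varepsilon. \tag{17}$$
*In particular, if $r\le C_0\bar d^{\,\kappa}$ for fixed $C_0,\kappa>0$, then for small $\varepsilon$,*
$$\bar d\ge\exp\Big(-C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big),$$
*where $C$ depends only on $\Gamma$, $C_0$ and $\kappa$.*

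*Proof.* Let $(x_t)$ be the run on $q_t\equiv0$, and choose $t_0$ such that $|x_t|\le2r$ for $t\ge t_0$. With $\vartheta_t$ from (16), define
$$q_t^\pm:=\pm\frac\Gamma2\,\vartheta_t\Big(e_{k+1}-\frac{x_t^k}{\sqrt{(k+1)!}}\,e_1\Big).$$
These functions lie in $\mathcal Q$ and vanish at $x_t$, so both sequences reproduce the run. Their increments on $\Omega$ are at most $(C/M+\Gamma(2r)^k)|x|$, so they are $\varepsilon$-drifting for large $M$. For $t\ge t_0+M$,
$$|q_t^\pm(1)|\ge\frac{\Gamma}{4\sqrt{e\,(k+1)!}}.$$
One estimate must serve both signs, which proves (17).

For the second claim, let $A=\log(1/\bar d)$ and $B=\log(1/\varepsilon)$. We may assume $A\ge\sqrt B$. For small $\varepsilon$, we then have $\log(1/(2r))\ge\kappa A/2$. The integer $k=\lceil4B/(\kappa A)\rceil$ satisfies $(2r)^k\le\varepsilon^2$, so (17) applies. Taking logarithms gives $A\le C(1+B/A)\log B$, and hence $A\le C\sqrt{B\log B}$. ∎

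A certified ultimate bound of the form $C_0\bar d^{\,\kappa}$ thus decays more slowly than every power of $\varepsilon$. On the same class, Algorithm 1 achieves a power rate. It can do so because recovery needs only a fixed accuracy away from the equilibrium.

## VII. Conclusion

This paper determined the order of the smallest ultimate bound that is compatible with a fixed region of attraction under slow drift, for smooth nondegenerate kernels, controllable linearizations and a finite jet order of at least two. When the frozen plants satisfy Assumption 3, probing can replace a uniform online error assumption for Gaussian and polynomial kernels. For Matérn and Wendland kernels, there are plant classes on which no controller achieves a vanishing ultimate bound.

The results use the one-step drift condition (3), exact measurements and a known drift bound. The rates are attained by Algorithm 1, and we do not claim them for the dictionary update of [1]. Measurement noise and the efficient computation of recovery policies remain open.

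## References

[1] W. Liu, Y. Li, G. Wang, and L. Xie, "Data-driven kernel-based predictive control with stability and robustness guarantees," arXiv:2607.02851, 2026.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. European Control Conf.*, 2019.

[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Autom. Control*, vol. 66, no. 4, 2021.

[4] L. Huang, J. Lygeros, and F. Dörfler, "Robust and kernelized data-enabled predictive control for nonlinear systems," arXiv:2206.01866, 2022.

[5] L. Bold, I. Schimperna, K. Worthmann, and J. Köhler, "Exponential stability of data-driven nonlinear MPC based on input/output models," arXiv:2603.16808, 2026.

[6] K. Iten, B. Lee, C. Li, L. Treven, A. Krause, and B. Sukhija, "Model-based reinforcement learning for control under time-varying dynamics," arXiv:2604.02260, 2026.

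[7] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

[8] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, no. 1, pp. 17–40, 1997.

[9] G. Zames, L. Lin, and L. Y. Wang, "Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, no. 9, 1994.

[10] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[11] M. Raginsky, "Divergence-based characterization of fundamental limitations of adaptive dynamical systems," arXiv:1010.2286, 2010.

[12] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[13] E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," *J. Statist. Plann. Inference*, vol. 140, no. 11, 2010.

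[14] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[15] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[16] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.
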